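\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Row-Sparsest ah-Symmetric Reflexive Generalized Inverses\\
within a Factor $o(\sqrt r)$ of the Minimum 2,1-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a matrix of rank $r$, Ponte, Fampa, Lee and Xu showed that a local search
finds an ah-symmetric reflexive generalized inverse with only $r$ nonzero rows,
whose 2,1-norm is within a factor $r(1+\epsilon)$ of the minimum. Known results
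on volume sampling reduce this factor to $\sqrt r$. We show that $\sqrt r$ is
not the right order. We give a randomized polynomial-time algorithm that, for
every matrix, uses exactly $r$ nonzero rows and achieves the factor
$O(\sqrt r/(\log\log r)^{c_0})$, for an absolute constant $c_0>0$. For the
1-norm, the method gives the factor $O(r/(\log r)^{c_0})$.
\end{abstract}

\section{Introduction}

Least-squares problems with many right-hand sides can all be solved with one
matrix, the M-P (Moore-Penrose) pseudoinverse. It is determined by four
equations.

\begin{theo}[\cite{Pen}]
The M-P pseudoinverse $A^\dagger$ of $A\in\R^{m\times n}$ is the only $H$ with
\[
\text{\rm(P1) } AHA=A,\quad \text{\rm(P2) } HAH=H,\quad
\text{\rm(P3) } (AH)^\top=AH,\quad \text{\rm(P4) } (HA)^\top=HA.
\]
\end{theo}

A matrix satisfying P1 is a \emph{generalized inverse}. It is \emph{reflexive}
if P2 also holds, and \emph{ah-symmetric} if P3 also holds. Together, P1 and P3
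say that $AH=AA^\dagger$, which already makes $Hb$ a least-squares solution for
every $b$. We use the remaining freedom for two purposes. Few nonzero rows in
$H$ give a model with few variables, and a small 2,1-norm
$\|H\|_{2,1}:=\sum_i\|H_{i\cdot}\|_2$ keeps its coefficients under control.
At least $r:=\rank(A)$ nonzero rows are needed. Our question is how much
2,1-norm we must give up to use exactly $r$.

\smallskip\noindent{\bf Notation.}
$C$ and $c$ are positive absolute constants that may change from line to line.
$|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|_F$ is the Frobenius norm,
and $\preceq$ is the semidefinite order. When a probability measure $\mu$ on a
finite set is given, unmarked integrals are with respect to $\mu$, and
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and the orthogonal projector $\Pi_V$
refer to $L^2(\mu)$. We regard kernels, such as
$(f\otimes g)(x,x'):=f(x)g(x')$, as operators on $L^2(\mu)$. We write $J+i$ for
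$J\cup\{i\}$. Running times count real-number operations, spectral
decompositions and random choices.

\smallskip\noindent{\bf Literature.}
\cite{XFLP} introduced column-block solutions, which have $r$ nonzero rows, and
a determinant local search with approximation factor $r(1+\epsilon)$ for the
(vector) 1-norm. \cite{PFLX} proved the same factor for the 2,1-norm. Recently,
\cite{FL} allowed $k\ge r$ nonzero rows and obtained the factor
$\sqrt{k(r+\epsilon k)/(k-r+1)}$. For $\epsilon=0$, this is $r$ at $k=r$, and it
is of order $\sqrt r$ for $k\ge 2r$.

A better bound for $k=r$ follows from the theory of A-optimal design. For a
probability vector $\mu$, let $M_\mu:=\sum_j\mu_jA_{\cdot j}A_{\cdot j}^\top$. By
an observation that goes back to \cite{Elf}, the squared minimum 2,1-norm is the
least value of $\tr(M_\mu^\dagger)$ with $\rank(M_\mu)=r$. Proportional volume
sampling \cite{NST} selects $r$ columns $\hat A$ with
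$\|\hat A^\dagger\|_F^2\le\tr(M_\mu^\dagger)$, and Cauchy--Schwarz then gives the
factor $\sqrt r$. This Frobenius bound is best possible \cite{NST}. Related
bounds and algorithms are in \cite{AB,DW,Osi,KO}. We know of no earlier
guarantee of smaller order than $\sqrt r$ with $r$ nonzero rows.

Our contribution is such a guarantee, with no hypothesis on $A$. Several of our
tools are borrowed. Our random pivot is the sequential volume sampler of
\cite{HKPV}. The bound \eqref{eq:grow} is the usual volume-sampling estimate
(see \cite{DW}), and its greedy use is as in \cite{Osi}.
Lemma~\ref{lem:window} uses an exponential martingale in the manner of
\cite{Fre}. Lemma~\ref{lem:escape} is motivated by the existence of
super-Gaussian marginals \cite{Kla}, and by the principle that a random subspace
misses a set of small Gaussian width \cite{Gor}. Lemma~\ref{lem:search} combines
determinant local search with ridge leverage scores \cite{AM}.

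\smallskip\noindent{\bf Organization.}
In \S\ref{sec:main}, we state our results and recast them as an interpolation
problem. In \S\ref{sec:rank}, we reduce to the case of large effective rank. In
\S\ref{sec:random}, we analyze random pivots. In \S\ref{sec:search}, we give the
local search and finish the proof. In \S\ref{sec:concl}, we describe what remains
open.

\section{Going below $\sqrt r$ with column-block solutions}\label{sec:main}

If $T$ indexes $r$ linearly independent columns of $A$, the
\emph{column-block solution} over $T$ has $A[\cdot,T]^\dagger$ in rows $T$ and
zeros elsewhere. It is an ah-symmetric reflexive generalized inverse
\cite[Theorem 3.3]{XFLP}, and it is the only solution of $AH=AA^\dagger$
supported on rows $T$. Let $H_{opt}^{2,1}$ be a generalized inverse of minimum
2,1-norm. Replacing $H$ by $HAA^\dagger$ lengthens no row, so we may take
$H_{opt}^{2,1}$ to be ah-symmetric and reflexive.

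\begin{theo}[{\cite[Theorem 11]{PFLX}}]
Let $A[S,T]$ be a nonsingular $r\times r$ submatrix whose absolute determinant
no single column exchange multiplies by more than $1+\epsilon$. Then the
column-block solution over $T$ satisfies
$\|H\|_{2,1}\le r(1+\epsilon)\|H_{opt}^{2,1}\|_{2,1}$.
\end{theo}

From now on, $r\ge3$ and $c_0:=1/1300$. The following is our main result.

\begin{theo}\label{thm:main}
There is a randomized polynomial-time algorithm that, for every $A$ of rank $r$,
returns a column-block solution $H$ which, with probability at least $1/2$,
satisfies
\[
\|H\|_{2,1}\le \frac{C\sqrt r}{(\log\log r)^{c_0}}\,\|H_{opt}^{2,1}\|_{2,1}.
\]
\end{theo}

We will prove it in a more precise form.

\begin{theo}\label{thm:weights}
Let $\mu$ be a probability vector with $\rank(M_\mu)=r$, and let
$d_\mu:=\tr(M_\mu^\dagger)^2/\|M_\mu^\dagger\|_F^2$. In randomized polynomial
time, we can find a column-block solution $H$ which, with probability at least
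$1/2$, satisfies
\[
\|H\|_{2,1}\le C\sqrt{r\tr(M_\mu^\dagger)}\;
\bigl(\log\max\{d_\mu,\log r\}\bigr)^{-c_0}.
\]
\end{theo}

To deduce Theorem~\ref{thm:main}, use second-order-cone optimization to find
$H^0$ with $AH^0=AA^\dagger$ and $\|H^0\|_{2,1}\le2\|H_{opt}^{2,1}\|_{2,1}$. Put
$\mu_j:=|H^0_{j\cdot}|/\|H^0\|_{2,1}$, discard the indices with $\mu_j=0$, and let
$D:=\mathrm{Diag}(\mu)$. The matrix $D^{-1/2}H^0$ solves $AD^{1/2}Z=AA^\dagger$,
whose solution of least Frobenius norm is $(AD^{1/2})^\dagger$. Hence
$\tr(M_\mu^\dagger)\le\|D^{-1/2}H^0\|_F^2=\|H^0\|_{2,1}^2$.

\begin{coro}\label{cor:one}
Given an ah-symmetric generalized inverse $H^0$, we can find in polynomial time,
with probability at least $1/2$, a column-block solution with
$\|H\|_1\le Cr(\log r)^{-c_0}\|H^0\|_1$.
\end{coro}

\begin{proof}
Put $\mu_j:=\|H^0_{j\cdot}\|_1/\|H^0\|_1$. Choose $A'\in\R^{r\times n}$ with the
row space of $A$ and with $\sum_j\mu_jA'_{\cdot j}A'^\top_{\cdot j}=I_r$.
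Theorem~\ref{thm:weights}, with $d_\mu=r$, gives $T$ such that
$E:=A'[\cdot,T]^{-1}$ has $\|E\|_{2,1}\le Cr(\log r)^{-c_0}$. For
$Z:=EA'=A[\cdot,T]^\dagger A$, we have $A[\cdot,T]^\dagger=ZH^0$. So
\[
\|H\|_1/\|H^0\|_1\le\sum_{i,j}\mu_j|Z_{ij}|
\le\sum_i\Bigl(\sum_j\mu_jZ_{ij}^2\Bigr)^{1/2}=\|E\|_{2,1}.\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:weights}, we concentrate on choosing the \emph{zero}
rows of $H$.

\begin{defi}
A \emph{system} consists of a positive probability measure $\mu$ on a finite set
$X$, a subspace $V\subseteq L^2(\mu)$, and a nonzero $h:X\to\R^m$ whose
coordinates are orthogonal to $V$. Its \emph{dimension} is $k:=\dim V$. We put
\[
\Sigma:=\int hh^\top,\qquad R:=\tr\Sigma,\qquad \Psi:=(k+1)R,\qquad
d:=R^2/\|\Sigma\|_F^2,
\]
and we call $d$ the \emph{effective rank}. A \emph{node set} for $V$ is a set $S$
for which restriction $V\to\R^S$ is bijective. A \emph{solution} is a function
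$\bar h\in h+V^m$ that vanishes on a node set. Its \emph{cost} is $\int|\bar h|$.
\end{defi}

\begin{lemm}\label{lem:reduce}
In the setting of Theorem~\ref{thm:weights}, we can compute a system with
$k\le3r+4$, $R\le9\tr(M_\mu^\dagger)$ and $d\ge d_\mu/9^4$. Each of its solutions
gives a column-block solution whose 2,1-norm equals the cost.
\end{lemm}

\begin{proof}
By \cite[Theorem 3.1]{BSS}, for vectors $v_j$ spanning a space of dimension $l$,
we can compute scalars $s_j\ge0$, at most $4l$ of them nonzero, with
$\sum v_jv_j^\top\preceq\sum s_jv_jv_j^\top\preceq9\sum v_jv_j^\top$. Apply this to
$v_j:=\sqrt{\mu_j}\,(A_{\cdot j};1)$. The last coordinate shows that
$1\le\sum s_j\mu_j\le9$. Normalizing gives a probability vector $\tilde\mu$, with
support $X$ of size at most $4r+4$, such that
$M_\mu/9\preceq M_{\tilde\mu}\preceq9M_\mu$.

Take the measure $\tilde\mu$, the space
$V:=\{f:\sum_x\tilde\mu_xf(x)A_{\cdot x}=0\}$, and
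$h(x):=M_{\tilde\mu}^\dagger A_{\cdot x}$. This is a system with
$\Sigma=M_{\tilde\mu}^\dagger$, which gives the bounds. For a solution $\bar h$,
the matrix with rows $\tilde\mu_x\bar h(x)^\top$ satisfies $AH=AA^\dagger$. It is
supported on the complement in $X$ of a node set, and this complement indexes
$r$ independent columns.
\end{proof}

We use two operations on systems. After either one, every solution of the new
system gives a solution of the old system with the same cost.

\smallskip\noindent{\bf Reweighting:} For $w>0$ with $\int w=1$, replace $\mu$ by
$w\mu$ and $V$ by $V/w$. Replace $h$ by the projection of $h/w$ orthogonal to the
new $V$.

\smallskip\noindent{\bf Pivoting:} Define $z_x\in V$ by $\langle f,z_x\rangle=f(x)$
for all $f\in V$, and let $a(x):=\|z_x\|^2/k$. Then $\nu:=a\mu$ is a probability
measure. For $u$ with $a(u)>0$, put
\[
\phi:=z_u/\|z_u\|,\qquad \mathcal T_uf:=f-f(u)\phi/\|z_u\|.
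\]
Replace $V$ by $V\cap\phi^\perp=\{f\in V:f(u)=0\}$, and $h$ by $\mathcal T_uh$.

\smallskip
A \emph{random pivot} draws $u$ from $\nu$. For every $F\ge0$, it satisfies
\begin{equation}\label{eq:basic}
\E\frac{F(u)}{\|z_u\|^2}\le\frac1k\int F,\qquad
\E\,\phi(x)\phi(x')=\frac{\langle z_x,z_{x'}\rangle}{k}.
\end{equation}
If $f\perp V$, then $\mathcal T_uf$ is orthogonal to the new space, and
\begin{equation}\label{eq:grow}
\E\|\mathcal T_uf\|^2=\|f\|^2+\E\frac{f(u)^2}{\|z_u\|^2}
\le\Bigl(1+\frac1k\Bigr)\|f\|^2 .
\end{equation}
So some pivot does not increase $\Psi$. Repeating down to $k=0$ gives the
\emph{greedy solution}, of cost at most $\sqrt\Psi$. This recovers the known
order $\sqrt r$.

Our plan for doing better is as follows. We first arrange that $d$ is large. This
lets us dominate $h$ by functions attached to earlier pivots, each of which can
be undone. A local search then makes the residuals of these functions bounded on
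most of $X$. Finally, we show that a bounded residual which vanishes at many
random pivots must be small on average.

\section{Raising the effective rank with pivots and reweighting}\label{sec:rank}

\begin{lemm}\label{lem:rank}
Consider a system of sufficiently large dimension $k_0$, with $\Psi=\Psi_0$. In
polynomial time, we can reach a system of dimension at least $\sqrt{k_0}$ in
which either
\[
\text{\rm(i) }\ \Psi\le\Psi_0/\log k_0,\qquad\text{or}\qquad
\text{\rm(ii) }\ \Psi\le2\Psi_0\ \text{ and }\ d\ge(\log k_0)^{1/6}.
\]
\end{lemm}

\begin{proof}
Let $\epsilon:=(\log k_0)^{-1/12}$, $\delta:=c_1\epsilon^4$ and
$\kappa:=\delta^2/32$, where $c_1$ is a small constant. With $b:=|h|^2/R$ and
$\psi(y):=\sqrt{1+y^2}$, define
\[
\Omega:=\log\Psi-\kappa\int\psi(a+b).
\]
The integral lies in $[1,3]$. Suppose that $k\ge\sqrt{k_0}$ and
$d<\epsilon^{-2}$. We claim that a reweighting lowers $\Omega$ by $\delta^2/16$,
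or a pivot lowers it by $c\epsilon^{10}/k$.

The claim proves the lemma. Indeed, $\Psi\le2\Psi_0$ throughout, and (i) holds once
$\Omega$ has dropped by $1+\log\log k_0$. This bounds the number of reweightings.
It also happens before $k$ reaches $\sqrt{k_0}$, because by then the pivots alone
would have lowered $\Omega$ by $c(\log k_0)^{1/6}$.

To prove the claim, scale so that $R=1$. Consider a pivot at $u$ with
$\rho:=b(u)/a(u)<2$, and mark new quantities with primes. Let
\[
\xi(x,u):=\langle z_x,z_u\rangle\,h(x)^\top h(u)/\|z_u\|^2 .
\]
Then $R'=1+\rho/k$, so $\log(\Psi'/\Psi)\le(\rho-1)/(k+1)$. Also
\[
a'=a+(a'-\phi^2)/k,\qquad b'=b-2\xi+\rho(\phi^2-b')/k .
\]
By Cauchy--Schwarz, $\int|\xi(\cdot,u)|\le\sqrt{2/k}$, so
$\int|a'-a|+\int|b'-b|\le9/\sqrt k$. Hence $a'+b'=a+b-2\xi+e$, where
\[
e=\frac{a'-\rho b'+(\rho-1)\phi^2}{k},\qquad
k\int|e|\le\int|a-b|+2|\rho-1|+\frac9{\sqrt k}.
\]
For $U\subseteq\{b<2a\}$, the identity $\Pi_Vh=0$ gives
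\[
\int_U\xi(x,u)\,d\nu(u)=\tfrac1k\,h(x)^\top\Pi_V(\one_Uh)(x)
=-\tfrac1k\,h(x)^\top\Pi_V(\one_{U^c}h)(x).
\]
The $L^1$ norm of this function is at most $k^{-1}(\int_{U^c}b)^{1/2}$.

Let $G:=\{|a-1|\le\frac14,\ |b-1|\le\frac14\}$, so that $|\xi|\le2$ on $G\times G$.
The function $\psi$ is convex and 1-Lipschitz, and $\psi''\ge c$ on $[-7,7]$.
Expanding $\psi$ at $a+b$ and using the estimates above, we get
\begin{align}
\int_U(\Omega'-\Omega)\,d\nu\le{}&\frac1{k+1}\int_U(b-a)
+\frac\kappa k\Bigl(2\Bigl(\int_{U^c}b\Bigr)^{1/2}+3\int|a-b|+\frac9{\sqrt k}\Bigr)
\notag\\
&-c\kappa\int_{U\cap G}\int_G\xi^2\,d\mu(x)\,d\nu(u).\label{eq:omega}
\end{align}

\emph{Case 1: $\int|b-1|\ge\delta$.} Cauchy--Schwarz gives
$\int|b-1|\le2(2-2\int\sqrt b)^{1/2}$, so $\tau:=1-\int\sqrt b\ge\delta^2/8$.
Reweight by $w:=\sqrt b+\tau$. Then $R'\le\int b/w\le1-\tau$, and $\Omega$ drops by
at least $\delta^2/8-2\kappa=\delta^2/16$.

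\emph{Case 2: $\int|a-b|\ge\delta$.} Take $U:=\{b<a\}$. Because $\int a=\int b$,
the right-hand side of \eqref{eq:omega} is at most
$-\delta/(2k+2)+C\kappa/k\le-\delta/(8k)$.

\emph{Case 3: both integrals are less than $\delta$.} Take
$U:=\{b<2a\}\supseteq G$. Then $\int_U(b-a)\le0$, $\int_{U^c}b\le2\delta$ and
$\int_{G^c}b\le13\delta$. Regard $z_x$ as a vector in $\R^k$. Taking the partial
trace over $\R^k$ multiplies the Frobenius norm by at most $\sqrt k$, so
\begin{align*}
\int_G\int_G\xi^2\,d\mu\,d\nu
&\ge\frac4{5k^2}\Bigl\|\int_Gz_xz_x^\top\otimes hh^\top\Bigr\|_F^2
\ge\frac4{5k}\Bigl\|\int_Ga\,hh^\top\Bigr\|_F^2\\
&\ge\frac9{20k}\bigl(\|\Sigma\|_F-13\delta\bigr)^2\ge\frac{\epsilon^2}{4k}.
\end{align*}
For small $c_1$, the right-hand side of \eqref{eq:omega} is therefore at most
$\kappa(C\sqrt\delta-c\epsilon^2)/k\le-c\epsilon^{10}/k$.

In Cases 2 and 3, some $u\in U$ gives the required decrease, since $\nu(U)\le1$.
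\end{proof}

\begin{lemm}\label{lem:descend}
Suppose that $k\ge N$, $d\ge N$ and $\Psi=\Psi_0$. In polynomial time, we can pivot
to a system of dimension $N$ with $N^2(R^2+N\|\Sigma\|_F^2)\le C\Psi_0^2$.
\end{lemm}

\begin{proof}
Let $\Xi:=R^2+N\|\Sigma\|_F^2$, so that initially $\Xi\le2R^2$. A pivot adds
$yy^\top$ to $\Sigma$, where $y:=h(u)/\|z_u\|$. Put $\Lambda:=2\sqrt{k/N}$, and
condition a random pivot on $|y|^2\le\Lambda R/k$. By \eqref{eq:basic}, this event
has probability at least $1-1/\Lambda$. So, conditionally,
$\E yy^\top\preceq(1+2/\Lambda)\Sigma/k$ and $\E|y|^4\le2\Lambda R^2/k^2$. It follows
that
\[
\E\,\Xi'\le\Xi\Bigl(1+\frac2k+\frac4{\Lambda k}+\frac{4N\Lambda}{k^2}\Bigr)
=\Xi\Bigl(1+\frac2k+\frac{10\sqrt N}{k^{3/2}}\Bigr).
\]
The pivot minimizing $\Xi'$ thus multiplies $(k+1)^2\Xi$ by at most
$1+10\sqrt N k^{-3/2}$. The product of these factors over $k>N$ is at most
$e^{20}$.
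\end{proof}

\section{Excluding bounded functions with random pivots}\label{sec:random}

Let $K$ be a sufficiently large integer; it is the factor that we will gain. Put
\[
p:=K^{416},\qquad B:=K^{101}3^{pK^2},\qquad j_0:=4K^4p^2,\qquad N:=B^{5j_0}.
\]
Then $\log N\le CK^{1254}$. We consider a system satisfying
\begin{equation}\label{eq:normal}
\dim V=N,\qquad R\le N^{-1},\qquad\|\Sigma\|_F^2\le N^{-3},
\end{equation}
and we apply successive random pivots. Let $V_k$ be the space of dimension $k$,
and let $a_k$ and $z^k_x$ be its functions $a$ and $z_x$. Let $u_k$ and $\phi_k$
belong to the pivot from $V_k$ to $V_{k-1}$. The $\phi_k$ are orthonormal. The
\emph{history at $k$} is $(u_N,\dots,u_{k+1})$, and $\E_k$ is expectation
conditional on it.

\subsection{Dominating $h$ by functions attached to the pivots}

\begin{lemm}\label{lem:dominate}
Let $1\le s<N$. From the history at $s$, we can compute a kernel $Q\succeq0$ with
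range orthogonal to $V_s$, and functions
$\lambda_i\in\spn\{\phi_k:s<k\le N\}$ for $s<i\le N$, with the following
properties. For $k>s$, we have $\lambda_i(u_k)\ne0$ if and only if $k=i$. The
coordinates $h_l$ of the current $h$ satisfy
\begin{equation}\label{eq:dom}
\sum_lh_l\otimes h_l\preceq Q+\sum_i\lambda_i\otimes\lambda_i .
\end{equation}
With $\alpha(f):=(\sqrt k\,\langle f,\phi_k\rangle)_{s<k\le N}$, we have
\begin{equation}\label{eq:dombounds}
\E\tr Q\le\frac C{\sqrt{sN}},\qquad
\E\sum_i\|\lambda_i\|^2\le\frac Cs,\qquad
\E\sum_i|\alpha(\lambda_i)|^2\le C\log N .
\end{equation}
\end{lemm}

\begin{proof}
Start with $Q_N:=\sum_lh_l\otimes h_l$, which has the same nonzero eigenvalues as
$\Sigma$. At the pivot $u=u_k$, let $q:=Q_k(\cdot,u)/\|z_u^k\|$,
$\beta:=Q_k(u,u)/\|z^k_u\|^2$ and $\kappa_k:=k^{-3/2}N^{-1/2}$. Apply
$\mathcal T_u$ to all existing $\lambda_i$, and create
$\lambda_k:=\sqrt{\beta+\kappa_k}\,\phi_k$. Applying $\mathcal T_u$ to both
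variables of $Q_k$ gives $\tilde Q+\lambda_k\otimes\lambda_k$, where
\[
\tilde Q:=Q_k-q\otimes\phi_k-\phi_k\otimes q-\kappa_k\,\phi_k\otimes\phi_k .
\]
Let $Q_{k-1}$ be the positive part of $\tilde Q$. All assertions except
\eqref{eq:dombounds} follow by induction.

We have both $\tilde Q\preceq Q_k-q\otimes\phi_k-\phi_k\otimes q$ and
$\tilde Q\preceq Q_k+q\otimes q/\kappa_k$. Also, $\phi_k$ is orthogonal to the range
of $Q_k$. Monotonicity of eigenvalues gives
\[
\|Q_{k-1}\|_F^2\le\|Q_k\|_F^2+2\|q\|^2,\qquad
\tr Q_{k-1}\le\tr Q_k+\|q\|^2/\kappa_k .
\]
By \eqref{eq:basic}, $\E_k\|q\|^2\le\|Q_k\|_F^2/k$. The first recursion yields
$\E\|Q_k\|_F^2\le4/(Nk^2)$. The second then yields
\[
\E\tr Q_k\le\frac1N+\frac4{\sqrt N}\sum_{l>k}l^{-3/2}\le\frac9{\sqrt{kN}} .
\]
Let $D_k$ be the value of $\sum_i\|\lambda_i\|^2$ at dimension $k$. By
\eqref{eq:basic} and \eqref{eq:grow},
\[
k\,\E D_{k-1}\le(k+1)\E D_k+\E\tr Q_k+k\kappa_k\le(k+1)\E D_k+10/\sqrt{kN}.
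\]
So $(k+1)\E D_k\le20$. Later pivots do not change a coefficient of $\phi_k$.
Therefore $\sum_i|\alpha(\lambda_i)|^2=sD_s+\sum_{k=s}^{N-1}D_k$, which gives the
last bound.
\end{proof}

\subsection{Finding a dimension with small correlations}

Let $\Gamma_k(x,x'):=\langle z^k_x,z^k_{x'}\rangle/k$ and $\Theta(y):=\cosh(py)-1$.

\begin{lemm}\label{lem:window}
There are a nonrandom $s\in\{B,B^2,\dots,B^{j_0}\}$ and a set $G$, determined by
the history at $s$, such that $a_s\le K^2$ on $G$, and
\begin{equation}\label{eq:window}
\E\,\mu(G^c)\le\frac C{K^2},\qquad
\E\iint_{G\times G}\Theta(\Gamma_s)\le\frac{Cp^2}s .
\end{equation}
\end{lemm}

\begin{proof}
We have $\Gamma_{k-1}-\Gamma_k=(\Gamma_k-\phi_k\otimes\phi_k)/(k-1)$. By
\eqref{eq:basic}, $\Gamma_k(x,x')$ is a martingale as $k$ decreases. In particular,
so is $a_k(x)=\Gamma_k(x,x)$, and $a_{k-1}\le2a_k$. Put
\[
v_k:=\frac{\E_k\phi_k^4}{(k-1)^2}=\E_k(a_{k-1}-a_k)^2+\frac{a_k^2}{(k-1)^2}.
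\]
Let $I_k(x)$ indicate that $a_l(x)\le K^2$ for all $l\ge k$. If $a_N(x)\le K^2$,
the martingale stopped on first exceeding $K^2$ lies in $[0,2K^2]$. So its expected
quadratic variation is at most $2K^2a_N(x)$. Since $\int a_k=1$, we get
$\E\int\sum_{k\ge2}I_kv_k\le4K^2$. Hence one of the $j_0$ candidates for $s$ has
\[
\E\int\sum_{s<k\le Bs}I_kv_k\le(Kp)^{-2}.
\]
Let $G$ be the set on which
\[
I_s=1,\qquad\sum_{s<k\le Bs}v_k\le p^{-2},\qquad
\max_{s<k\le Bs}\frac{\phi_k^2}{k-1}\le\frac1{2p}.
\]
Doob's and Markov's inequalities give $\E\mu(G^c)\le(1+1+4)/K^2$.

For all real $y$ and $\Delta$, we have
\begin{equation}\label{eq:cosh}
\one_{\{|\Delta|\le1/p\}}\Theta(y+\Delta)
\le\Theta(y)+\Theta'(y)\Delta+2p^2(\Theta(y)+1)\Delta^2 .
\end{equation}
For $|\Delta|\le1/p$, this is Taylor's theorem. Otherwise the right-hand side is
nonnegative, because $|\Theta'|\le p(\Theta+1)$.

Fix $x,x'$, and let $\sigma_k:=\E_k(\Gamma_{k-1}-\Gamma_k)^2$. It is at most
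$\E_k[\phi_k(x)^2\phi_k(x')^2]/(k-1)^2$. Thus $\sigma_k\le(v_k(x)+v_k(x'))/2$ and
$\iint\sigma_k\le(k-1)^{-2}$. For $s\le k\le Bs$, put
\[
Z_k:=\Theta(\Gamma_k)\prod_{k<l\le Bs}e^{-2p^2\sigma_l}\,
\one_{\{|\Gamma_{l-1}-\Gamma_l|\le1/p\}}.
\]
By \eqref{eq:cosh}, $\E_kZ_{k-1}\le Z_k+2p^2\sigma_k$. For $x,x'\in G$, we have
$|\Gamma_{Bs}|\le K^2$ and $\sum_l\sigma_l\le p^{-2}$, and each increment is at most
$K^2/s+1/(2p)\le1/p$. So $\Theta(\Gamma_s)\le e^2Z_s$ on $G\times G$. Finally,
$\Theta(y)\le p^2y^2e^{p|y|}$ and $\iint\Gamma_{Bs}^2=1/(Bs)$. Integrating over the
pairs with $|\Gamma_{Bs}|\le K^2$ gives
\[
\E\iint_{G\times G}\Theta(\Gamma_s)
\le e^2\Bigl(\frac{p^2e^{pK^2}}{Bs}+\frac{4p^2}s\Bigr)\le\frac{Cp^2}s .\qedhere
\]
\end{proof}

\subsection{Bounded functions that vanish at the next pivots}

Fix this $s$, and put $t:=s/K^{101}$, $\nu:=a_s\mu$ and $\chi(y):=\min\{|y|,1\}$.
We need two standard facts.
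\begin{itemize}
\item[(F1)] If $g$ is a standard Gaussian vector and $\mathcal N$ is
$\tau$-separated, then
$\log|\mathcal N|\le C\tau^{-2}(\E\max_{f\in\mathcal N}\langle g,f\rangle)^2$. This
is Sudakov's inequality \cite[Theorem 3.18]{LT}.
\item[(F2)] Let $\hat\nu$ be the empirical measure of $n_1$ independent draws from
$\nu$. Let $\mathcal D$ be the ball of radius $\sigma$ in a subspace of $L^2(\nu)$
of dimension at most $l$. Except with probability $e^{-2n_1y^2}$,
\[
\sup_{f\in\mathcal D}\int\chi(f)\,d\hat\nu\le\sigma\bigl(1+4\sqrt{l/n_1}\bigr)+y .
\]
Indeed, the Rademacher average of $\mathcal D$ is at most $\sigma\sqrt{l/n_1}$.
Now apply symmetrization, contraction \cite[Theorem 4.12]{LT} and bounded
differences \cite[Theorem 6.2]{BLM}.
\end{itemize}

\begin{lemm}\label{lem:escape}
Fix a history at $s$ with $\iint_{G\times G}\Theta(\Gamma_s)\le Cp^2/s$. Fix a set
$G'\subseteq G$ and a space $W\supseteq V_s$ with $\dim W\le s+Ct$. Let
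\[
\mathcal F:=\{f\in W:\ \|f\|\le1,\ |f|\le K^{53}\text{ on }G'\}.
\]
Except with conditional probability $\exp(-csK^{-32})$, every $f\in\mathcal F$ that
vanishes at $u_s,\dots,u_{t+1}$ satisfies $\int_{G'}\chi(f)\,d\nu\le K^{-8}$.
\end{lemm}

\begin{proof}
First we bound a Gaussian width. Let $\sqrt s\,\gamma$ be a standard Gaussian
vector in $V_s$, so that $\gamma$ has covariance kernel $\Gamma:=\Gamma_s$. Put
\[
\beta:=p^{1/4}=K^{104},\qquad F:=e^{\beta\gamma-\beta^2a_s/2}-1,\qquad
\varepsilon:=F/\beta-\gamma .
\]
Then $\E|F(x)|\le2$. The covariance kernel of $\varepsilon$ is
$\beta^{-2}(e^{\beta^2\Gamma}-1-\beta^2\Gamma)$. Its square is at most
\[
p\,\Gamma^4e^{2\sqrt p\,|\Gamma|}\le Cp^{-3}\Theta(\Gamma).
\]
So the covariance of $\one_{G'}\varepsilon$ has Frobenius norm at most
$C/\sqrt{ps}$. As $\dim W\le2s$, we get
$\E\|\Pi_W(\one_{G'}\varepsilon)\|^2\le C/\sqrt p$. Writing
$\gamma=F/\beta-\varepsilon$, we conclude that
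\[
\E\sup_{f\in\mathcal F}\langle\gamma,\one_{G'}f\rangle
\le2K^{53}/\beta+Cp^{-1/4}\le CK^{-51}.
\]
The orthogonal complement of $V_s$ in $W$ has dimension at most $Ct$. So, for a
standard Gaussian vector $g$ in $W$,
\[
\E\sup_{f\in\mathcal F}\langle g,\Pi_W(\one_{G'}f)\rangle
\le CK^{-51}\sqrt s+C\sqrt t\le C\sqrt t .
\]

Let $\eta:=K^{-8}$, $n_1:=\lfloor\eta^2s/32\rfloor$ and $\sigma:=c_2\eta^2$. Choose
the constant $c_2$ so that $\sigma(1+4\sqrt{2s/n_1})\le\eta/4$. Apply (F1) with
$\tau:=\sigma^2/(2K^2)$. We obtain $\mathcal N\subseteq\mathcal F$ with
\[
\log|\mathcal N|\le CK^{68}t=CK^{-33}s\le\eta^2n_1/32,
\]
such that each $f\in\mathcal F$ has an $f_0\in\mathcal N$ with
$\|\Pi_W(\one_{G'}(f-f_0))\|\le\tau$. Taking the inner product with $f-f_0$ gives
$\|\one_{G'}(f-f_0)\|^2\le2\tau$. As $a_s\le K^2$ on $G'$, the $L^2(\nu)$ norm of
$\one_{G'}(f-f_0)$ is at most $\sigma$.

Suppose for now that the next $n_1$ pivots are independent draws from $\nu$. By
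Hoeffding's inequality and (F2), the following hold for all such pairs $f,f_0$,
except with probability $(|\mathcal N|+1)e^{-\eta^2n_1/8}$:
\[
\int_{G'}\chi(f_0)\,d\nu\le\int_{G'}\chi(f_0)\,d\hat\nu+\frac\eta4,\qquad
\int_{G'}\chi(f-f_0)\,d\hat\nu\le\frac\eta2 .
\]
If $f$ vanishes on the sample, the two empirical integrals are equal. Then
$\int_{G'}\chi(f)\,d\nu\le\sigma+3\eta/4\le\eta$.

For the actual pivots, $a_{s-i}\le a_s\,s/(s-i)$. So their joint law has density at
most $\prod_{i<n_1}s/(s-i)\le e^{n_1^2/s}\le e^{\eta^2n_1/32}$ with respect to the
independent law. The failure probability is thus at most
$2e^{-\eta^2n_1/16}$.
\end{proof}

\section{Bounding the residuals with local search}\label{sec:search}

We describe the local search for general data. Let $\mu'$ be a positive measure on
$X$, let $U$ be a space of functions of dimension $t$, and let $\omega>0$ be a
function. Let $g_i$ $(i\in\mathcal I)$ be functions that are linearly independent
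modulo $U$, with Gram matrix $Z$ in $L^2(\mu')$.

Fix a basis $e_1,\dots,e_t$ of $U$ that is orthonormal in $L^2(t\mu')$. For
$\gamma\in\R^t\times\R^{\mathcal I}$, let $f_\gamma$ be the corresponding combination
of the $e_l$ and the $g_i$. For $J\subseteq\mathcal I$, define
\[
P_J(\gamma):=t\int f_\gamma^2\,d\mu'+\frac1t\sum_{i\in\mathcal I\setminus J}\gamma_i^2,
\qquad
w_J(x)^2:=\omega(x)^2+\max_{P_J(\gamma)\le1}f_\gamma(x)^2 .
\]
Let $U_J$ be the space with basis $e_1,\dots,e_t$ and $g_i$ $(i\in J)$. Let $D_J$
be the maximum of $\det(f(y)/\omega(y))^2$ over node sets for $U_J$, where $f$ runs
through this basis and $y$ through the nodes. Given a node set $S$, let
$\ell_y\in U_J$ $(y\in S)$ be its Lagrange functions, and write
$\bar f:=f-\sum_{y\in S}f(y)\ell_y$.

\begin{lemm}\label{lem:search}
Suppose that $\log\det(I+t^2Z)\le Ct$ and $\int\omega^2d\mu'\le C$. In polynomial
time, a randomized local search finds a sequence $J$ of at most $Ct$ indices, a node
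set $S$ for $U_J$, and numbers $\theta_i>0$ $(i\notin J)$, such that:
\begin{itemize}
\item[\rm(a)] $|\bar g_i|\le\theta_iw_{J+i}$ and $\sum_i\theta_i^2\le C$;
\item[\rm(b)] $\int w_J^2\,d\mu'\le C$, $\ w_{J+i}\ge w_J$, and
$\int(w_{J+i}^2-w_J^2)\,d\mu'\le1/t$;
\item[\rm(c)] $|\ell_y|\le2w_J/\omega(y)$ for $y\in S$;
\item[\rm(d)] any given sequence $J$ is returned with probability at most $C^tD_J$.
\end{itemize}
\end{lemm}

\begin{proof}
A state consists of $J$, a node set $S$ for $U_J$, and weights
$\omega_y\ge\omega(y)$ for $y\in S$. Let $\Delta:=|\det(f(y)/\omega_y)|$, and put
\[
P_{J,S}(\gamma):=P_J(\gamma)+\sum_{y\in S}\frac{f_\gamma(y)^2}{\omega_y^2},\qquad
\Phi:=\frac{\Delta^2\,t^{-|\mathcal I\setminus J|}}{\det P_{J,S}} .
\]
The numerator of $\Phi$ is the determinant of the form obtained from $P_{J,S}$ by
deleting the integral. So $\Phi\le1$. Also, adding a point $x$ with weight $w_J(x)$
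multiplies $\det P_{J,S}$ by at most $2$.

For $i\notin J$, let $\pi_i:=\det P_{J+i,S}/\det P_{J,S}=1-(P_{J,S}^{-1})_{ii}/t$.
The Schur complement of $P_{J,S}$ on the coordinates $\mathcal I\setminus J$ is
$(I+Z')/t$. Here $Z'\succeq0$ is bounded by a principal submatrix of $t^2Z$ plus a
matrix of rank at most $|S|$. Interlacing and $y/(1+y)\le\log(1+y)$ give
\begin{equation}\label{eq:pi}
\sum_{i\notin J}\pi_i=\tr\bigl(Z'(I+Z')^{-1}\bigr)\le|S|+Ct .
\end{equation}
The same calculation without the terms from $S$ gives
\begin{equation}\label{eq:w}
t\int(w_J^2-\omega^2)\,d\mu'=\tr(P_J^{-1}P_{\mathcal I})\le t+|J|+Ct .
\end{equation}
The matrix $P_{J+i}^{-1}-P_J^{-1}$ has rank one and lies between $0$ and
$P_{\mathcal I}^{-1}$. This proves the last two assertions of (b).

\smallskip\noindent{\bf Initialization:} Take $J:=\emptyset$. Choose $S$ by pivoted
Gram--Schmidt on the vectors $(e_l(x)/w_\emptyset(x))_l$, and set
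$\omega_y:=w_\emptyset(y)$. When $j$ dimensions remain, averaging with \eqref{eq:w}
shows that some residual vector has squared length at least $j/(Ct)$. So
$\Delta^2\ge t!/(Ct)^t\ge C^{-t}$. Fischer's inequality gives
$\det P_{\emptyset,S}\le2^tt^{-|\mathcal I|}\det(I+t^2Z)$. Hence $\Phi\ge C^{-t}$.

\smallskip\noindent{\bf Exchange:} If $|\ell_y(x)|\,\omega_y>2w_J(x)$ for some $y$
and $x$, replace $y$ by $x$, with weight $w_J(x)$. This multiplies $\Delta^2$ by more
than $4$, so it at least doubles $\Phi$.

\smallskip\noindent{\bf Enlargement:} If no exchange applies, put
$\theta_i:=\max_x|\bar g_i(x)|/w_{J+i}(x)$. Call $i\notin J$ \emph{eligible} if
$\theta_i^2>4\pi_i/t$. Stop if the sum of $\theta_i^2$ over eligible $i$ is at most
$1$. Otherwise, draw an eligible $i$ with probability proportional to
$\theta_i^2$. Append $i$ to $J$, and add a maximizing $x$ to $S$, with weight
$w_{J+i}(x)$. This multiplies $\Delta^2$ by $\theta_i^2$, and $\Phi$ by at least
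$t\theta_i^2/(2\pi_i)>2$.

\smallskip
Thus there are at most $Ct$ steps. Now (a), (b) and (c) follow from
\eqref{eq:pi}, \eqref{eq:w} and the stopping rules. With ties broken
deterministically, the sequence $J$ determines the run. Each draw has probability
at most $\theta_i^2$, and exchanges increase $\Delta$. So the probability of the run
is at most the ratio of the final $\Delta^2$ to the initial one. This gives (d).
\end{proof}

\begin{prop}\label{prop:gain}
For a system satisfying \eqref{eq:normal}, we can find in polynomial time, with
probability at least $1/2$, a solution of cost at most $C/K$.
\end{prop}

\begin{proof}
We run the following construction for each of the $j_0$ candidates for $s$. We
discard a run if the hypotheses of Lemma~\ref{lem:search} fail, and we keep the best
solution found, counting the greedy one. It suffices to analyze the $s$ of
Lemma~\ref{lem:window}.

\smallskip\noindent{\bf Construction:} Pivot randomly down to dimension $s$. By
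Markov's inequality, with probability at least $0.9$ the five bounds in
\eqref{eq:dombounds} and \eqref{eq:window} hold without expectations, with larger
constants. Fix such a history. From here on, $h$ is the function at dimension $s$.
Write $Q=\sum_jq_j\otimes q_j$ with $q_j\perp V_s$, and define
\begin{gather*}
Y:=\{a_s<K^{-4}\},\qquad\mu':=(1+K^2\one_Y)\mu,\qquad\zeta:=\sum_{k>s}\phi_k^2/k,\\
\omega(x)^2:=K^{-2}\Bigl(1+a_s(x)+\frac{\zeta(x)}{\log N}+\sqrt{sN}\,Q(x,x)\Bigr).
\end{gather*}
Then $\int\omega^2d\mu'\le C$.

Continue pivoting randomly down to dimension $t$, and put $t':=K^2t$. Let $f^{(k)}$
be the result of applying the pivots $u_s,\dots,u_{k+1}$ to $f$, so that
$f^{(k)}-f\in V_s$. By \eqref{eq:grow}, the martingale property of $a_k$, and
Markov's inequality, the following hold with probability at least $0.9$:
\begin{equation}\label{eq:second}
\begin{gathered}
\sum_i\|\lambda_i^{(t)}\|^2\le\frac Ct,\qquad
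\sum_i\|\lambda_i^{(t')}\|^2\le\frac C{t'},\qquad
\int_Ya_{t'}\le\frac C{K^4},\\
\sum_j\|q_j^{(t)}\|^2\le\frac{CK^{101}}{\sqrt{sN}},\qquad
\sum_{k>s}\frac{\|\phi_k^{(t)}\|^2}k\le CK^{101}\log N .
\end{gathered}
\end{equation}
We apply Lemma~\ref{lem:search} with $U:=V_t$ and $g_i:=\lambda_i^{(t)}$.

To check its hypothesis, write $g_i=\lambda_i^{(t')}+y_i$, where $y_i\in V_{t'}$ and
$\|y_i\|\le\|g_i\|$. The map $\gamma\mapsto\one_Y\sum_i\gamma_iy_i$ factors through
$V_{t'}$. The two factors have squared Frobenius norms at most $C/t$ and
$t'\int_Ya_{t'}\le Ct/K^2$. So its singular values sum to at most $C/K$. With Gram
matrices taken in $L^2(\mu)$,
\[
Z\preceq\mathrm{Gram}(g_i)+2K^2\,\mathrm{Gram}(\lambda_i^{(t')})
+2K^2\,\mathrm{Gram}(\one_Yy_i).
\]
The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices.
Use $\log(1+y)\le y$ for the first two terms, and $\log(1+y^2)\le y$ for the third.
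We get $\log\det(I+t^2Z)\le Ct$.

Let $J$ and $S$ be the output. For $k>t$, we have $g_i(u_k)\neq0$ exactly when
$k=i$. So $U_J$ consists of the functions in $V_N$ that vanish at all $u_k$ with
$k>t$ and $k\notin J$. These $u_k$, together with $S$, form a node set for $V_N$.
Put $\mathcal Tf:=\overline{f^{(t)}}$. Then $\mathcal Th$ is a solution, and
\eqref{eq:dom} gives
\begin{equation}\label{eq:split}
|\mathcal Th|\le E_1+E_2,\qquad
E_1:=\Bigl(\sum_j(\mathcal Tq_j)^2\Bigr)^{1/2},\qquad
E_2:=\Bigl(\sum_{i\notin J}\bar g_i^2\Bigr)^{1/2}.
\end{equation}

\smallskip\noindent{\bf Dependence of $J$ on the pivots:} Lemma~\ref{lem:escape}
concerns a fixed space, whereas $J$ depends on $u_s,\dots,u_{t+1}$. We control this
dependence with (d). For $f\in V_N$, write
$f=\Pi_{V_s}f+\sum_{k>s}\langle f,\phi_k\rangle\phi_k$. Then
\[
f(x)^2\le\bigl(t\|f\|^2+|\alpha(f)|^2\bigr)\bigl(K^{101}a_s(x)+\zeta(x)\bigr)
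\le K^C\omega(x)^2\bigl(t\|f\|^2+|\alpha(f)|^2\bigr).
\]
By Hadamard's inequality, $D_J$ is at most $K^{Ct}$ times the Gram determinant of
the basis of $U_J$ under the form $t\|f\|^2+|\alpha(f)|^2$.

The diagonal block for the $e_l$ has determinant at most $1$. The block for the
$g_i$ has entries $\alpha(\lambda_i)^\top(I+\Xi)\alpha(\lambda_{i'})$, where
$\Xi:=t\,\mathrm{Gram}(\phi_k^{(t)}/\sqrt k)$. By \eqref{eq:second},
$\tr\Xi\le K^Ct$. By the AM--GM inequality, the product of the $|J|\le Ct$ largest
eigenvalues of $I+\Xi$ is at most $K^{Ct}$. Now use Fischer's inequality. Whenever
\eqref{eq:second} holds, the search returns $J$ with probability at most
\[
\varpi(J):=K^{Ct}\prod_{i\in J}|\alpha(\lambda_i)|^2 .
\]
This bound depends only on the history at $s$. By \eqref{eq:dombounds}, its sum over
all sequences of length at most $Ct$ is at most $K^{Ct}$.

For each such sequence $J$ and each $i\notin J$, let
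$W:=V_s+\spn\{\lambda_j:j\in J+i\}$. Let $z_x^W$ represent evaluation at $x$ on $W$,
and put
\[
\hat w(x)^2:=\omega(x)^2+\frac2t\|z_x^W\|^2
+2t\sum_j\bigl((I-\Pi_W)\lambda_j\bigr)(x)^2,\qquad
G':=G\cap\{\hat w\le K^{53}\}.
\]
These also depend only on $J$, $i$ and the history at $s$. We have
$\int\hat w^2\le CK^{101}$, so $\mu(G\setminus G')\le CK^{-5}$.

Moreover, $w_{J+i}\le\hat w$. Indeed, if $P_{J+i}(\gamma)\le1$, then
$\|f_\gamma\|^2\le1/t$ and $\sum_{j\notin J+i}\gamma_j^2\le t$. Since
$g_j-\lambda_j\in V_s$, we also have
\[
f_\gamma=\Pi_Wf_\gamma+\sum_{j\notin J+i}\gamma_j(I-\Pi_W)\lambda_j ,
\]
and Cauchy--Schwarz gives the bound.

Consider the event that \eqref{eq:second} holds, and that the conclusion of
Lemma~\ref{lem:escape} fails for the returned $J$ and some $i$. Its probability is
at most
\[
\sum_J\varpi(J)\,Ne^{-csK^{-32}}
\le N\exp\bigl(CsK^{-101}\log K-csK^{-32}\bigr)\le0.1 .
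\]
We exclude this event. In total, we have excluded probability at most $0.3$.

\smallskip\noindent{\bf Cost:} We have $q_j^{(t)}-q_j=\Pi_{V_s}q_j^{(t)}$. So, using
\eqref{eq:second} and $N\ge s^5$,
\[
\sum_jq_j^{(t)}(x)^2\le2Q(x,x)+2s\,a_s(x)\sum_j\|q_j^{(t)}\|^2
\le CK^{103}s^{-2}\omega(x)^2 .
\]
By (c) and $|S|\le Ct$, it follows that
$E_1^2\le CK^{103}(t/s)^2w_J^2=CK^{-99}w_J^2$. Thus $\int E_1\le C/K$.

By (a) and (b), $\int E_2^2\,d\mu'\le C$. The definition of $\mu'$ then gives
$\int_YE_2\le C/K$. The set $G^c\cup\{w_J>K\}$ has measure at most $C/K^2$, so by
Cauchy--Schwarz it also contributes at most $C/K$ to $\int E_2$.

There remains $X_0:=(G\setminus Y)\cap\{w_J\le K\}$. By (b), there is a constant
$C_1\ge1$ with $\|w_{J+i}\|\le C_1$ for all $i$. Let $f_i:=\bar g_i/(C_1\theta_i)$.
This function lies in the space $W$ belonging to $(J,i)$, and it vanishes at
$u_s,\dots,u_{t+1}$. Also $\|f_i\|\le1$ and $|f_i|\le\hat w$. As $a_s\ge K^{-4}$
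outside $Y$, Lemma~\ref{lem:escape} gives
\[
\int_{X_0}\chi(f_i)\le K^4K^{-8}+\mu(G\setminus G')\le CK^{-4}.
\]
On $X_0$, property (a) and $K\ge C_1$ give
\[
\bar g_i^2\le\min\{\bar g_i^2,K^2\theta_i^2\}+\theta_i^2(w_{J+i}^2-w_J^2)
\le\theta_i^2\bigl(K^2\chi(f_i)+w_{J+i}^2-w_J^2\bigr).
\]
Integrating and summing over $i$, we get
$\int_{X_0}E_2^2\le C(K^{-2}+1/t)\le C/K^2$. By \eqref{eq:split}, the cost is at most
$C/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Suppose first that a system has $\min\{k,d\}\ge n_0$, with $n_0$ sufficiently large.
Put $K:=\lceil(\log n_0)^{c_0}\rceil$. Since $\log N\le CK^{1254}$, we have
$N\le n_0$. Apply Lemma~\ref{lem:descend} and divide $h$ by $C\sqrt\Psi$, where
$\Psi$ is the initial value. This gives \eqref{eq:normal}. So
Proposition~\ref{prop:gain} yields, with probability at least $1/2$, a solution of
cost at most
\begin{equation}\label{eq:final}
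C\sqrt\Psi\,(\log n_0)^{-c_0}.
\end{equation}

Now take the system of Lemma~\ref{lem:reduce}, for which
$\Psi\le Cr\tr(M_\mu^\dagger)$. If $r$ is bounded by a constant, or if
$k\le\sqrt r$, the greedy solution suffices. Otherwise, if $d_\mu\ge\log r$, use
\eqref{eq:final} with $n_0:=\sqrt{d_\mu}$. This is valid because $d_\mu\le r$ and
$d\ge d_\mu/9^4$.

Finally, if $d_\mu<\log r$, apply Lemma~\ref{lem:rank}. In its case (i), the greedy
solution of the new system suffices. In its case (ii), use \eqref{eq:final} with
$n_0:=(\frac12\log r)^{1/6}$.
\end{proof}

\begin{rema}
Weight the $r$ selected columns in proportion to the row norms of $H$. By the
calculation after Theorem~\ref{thm:weights}, this gives a design on exactly $r$
points whose A-criterion is within a factor $O(r/(\log\log r)^{2c_0})$ of the
optimum over all weighted designs. With equal weights, the factor $r$ cannot be
improved \cite{NST}. So the freedom to choose the weights changes the order of the
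worst-case ratio.
\end{rema}

\section{Conclusions}\label{sec:concl}

For every matrix, the least possible number of nonzero rows can be had at a cost of
a factor $o(\sqrt r)$ in the 2,1-norm, and such a generalized inverse can be found
in randomized polynomial time. The gain over $\sqrt r$ is asymptotic. It grows very
slowly, we have not optimized $c_0$, and we make no claim about practical
performance.

Two questions remain. Theorem~\ref{thm:weights} gains a power of $\log r$ when
$d_\mu$ is at least a power of $r$, and we do not know whether such a gain is always
available. We also do not know whether the exponent $1/2$ can be lowered.

\end{document}
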